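\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dmax}{\overline{\delta}}
\newcommand{\dmin}{\underline{\delta}}
\newcommand{\ii}{\mathrm{i}}

\title{$k$-SVD at the Lanczos Rate with Warm-Up Alone:\\ A Sharp Step-Size Threshold for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parindent}{0cm}
\setlength{\parskip}{6pt}

\begin{abstract}
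Gradient descent on $\frac14\|M-xx^\top\|_F^2$ is known to find the leading singular vector of a positive semi-definite matrix $M$ at the rate of the power method. We show that it can reach the rate of the Lanczos method with no momentum and no long steps, and we determine exactly how large its step-sizes must be. The threshold is $\eta_\star/\sigma_1$, where $\eta_\star=\frac{3\sqrt3}{2}-1\approx1.598$. If the step-sizes stay a fixed distance below it, then however they are chosen, $\Omega(1/\epsilon)$ iterations are needed to approximate $\sigma_1$ to relative error $\epsilon$. If they follow a predetermined, monotone warm-up towards it, then $\tO(1/\sqrt\epsilon)$ iterations suffice from a small random initialization, for every $M$, and this is optimal up to logarithmic factors. The same holds when the current Rayleigh quotient replaces $\sigma_1$ in the step-size. With relative gaps $\Delta$, this gives a $k$-SVD in $\tO(k/\sqrt\Delta)$ gradient steps. Near the threshold the norm of the iterate is chaotic, and its fluctuations act on the direction as a Chebyshev-like filter. We analyze this deterministic system in any dimension.
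\end{abstract}

\section{Introduction}

\textbf{The task.} Let $M\in\RR^{n\times n}$ be nonzero, symmetric and positive semi-definite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$ and orthonormal eigenvectors $u_1,\dots,u_n$. We want its $k$-SVD, that is, the first $k$ pairs $(\sigma_i,u_i)$. A rectangular matrix is handled through its Gram matrix. We write $\Delta_i=1-\sigma_i/\sigma_1$, and $\rho(x)=x^\top Mx/\|x\|^2$ for the Rayleigh quotient. The leading pair is found by minimizing
\begin{equation}\label{eq:loss}
g(x)=\tfrac14\|M-xx^\top\|_F^2,\qquad\text{with}\qquad \nabla g(x)=\|x\|^2x-Mx .
\end{equation}

\textbf{A bit of history.} From a random start, the power method reaches $\rho(x)\ge(1-\epsilon)\sigma_1$ in $\tO(1/\epsilon)$ iterations, and the Lanczos method does so in $\tO(1/\sqrt\epsilon)$ \cite{Lan50,KW92}. With a gap, the counts are $\tO(1/\Delta_2)$ and $\tO(1/\sqrt{\Delta_2})$. Jedra and Shah \cite{JS25} proved that gradient descent on $g$ with the step-size $1/(2\|x_t\|^2)$ converges globally at the slower of these rates. Their proof separates the direction of the iterate from its norm, and shows that the norm follows Heron's square root iteration. They obtain the faster rate by adding momentum, tuning it to the spectrum, and starting near the solution.

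\textbf{Why study gradient descent without momentum?} The loss \eqref{eq:loss} is among the simplest models in which a direction has to be learned. Neural networks are often trained with a warm-up towards step-sizes at which the loss is unstable and spikes \cite{LBD20,CKL21}, and experiments link these spikes to better features \cite{ZLR24}. On \eqref{eq:loss} one can ask precisely what such training can gain. Convex quadratics suggest that it gains only a constant factor. Indeed, if the Hessian has spectrum in $[L/\kappa,L]$ and all step-sizes are $O(1/L)$, the flattest direction needs $\Omega(\kappa)$ iterations.

\textbf{Question of interest.} Can gradient descent on \eqref{eq:loss} match the Lanczos method with bounded step-sizes? If so, how large must they be?

\begin{table}[h]
\centering\small
\caption{\small Iterations needed to find $u_1$, up to logarithmic factors.}
\begin{tabular}{lccc}
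\toprule
Method & Vectors kept between steps & Initialization & Iterations\\
\midrule
Lanczos \cite{Lan50,KW92} & at least two & random & $\Delta_2^{-1/2}$\\
Gradient descent, Heron step \cite{JS25} & one & random & $\Delta_2^{-1}$\\
Gradient descent, tuned momentum \cite{JS25} & two & near the solution & $\Delta_2^{-1/2}$\\
\midrule
Gradient descent, warm-up (this work) & one & small random & $\Delta_2^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Summary of contributions.} We answer both questions. A warm-up towards $\eta_\star/\sigma_1$ attains the Lanczos rate on every matrix, with or without a gap (Theorem~\ref{thm:main}). No choice of step-sizes bounded away from $\eta_\star/\sigma_1$ from below improves on the exponent of the power method (Theorem~\ref{thm:lower}). The optimal exponent therefore jumps from $1$ to $1/2$ at $\eta_\star$. For comparison, the minimizers of $g$ lose stability at the step-size $1/\sigma_1$. A version of the warm-up that does not use $\sigma_1$ computes the $k$-SVD (Theorem~\ref{thm:ksvd}).

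\textbf{Organization.} We state the results in \S\ref{sec:main} and discuss related work in \S\ref{sec:related}. The mechanism is explained in \S\ref{sec:intuition}, and Theorem~\ref{thm:main} is established in \S\ref{sec:analysis}. The appendices prove the lemmas and the other two theorems.

\section{Main Results}\label{sec:main}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and
\[
c_\star=\frac{3\sqrt3}{2},\qquad \eta_\star=c_\star-1,\qquad b_\star=1+\frac1{\eta_\star}=\frac{c_\star}{\eta_\star}.
\]

\textbf{Gradient descent with warm-up.} We study
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-h_t\nabla g(x_t),\qquad\text{with}\qquad \text{(A)}\ \ h_t=\frac{\eta_t}{\sigma_1}\qquad\text{or}\qquad \text{(B)}\ \ h_t=\frac{\eta_t}{\rho(x_t)} .
\end{equation}
Under rule (A) the step-sizes are fixed in advance. Rule (B) does not use $\sigma_1$ and needs no extra product with $M$. The schedule is set by two integers: a budget $T$, and a number $\Lambda$ that absorbs all logarithms. With $\Lambda_0$ a large absolute constant, we require
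\begin{equation}\label{eq:params}
\Lambda\ge\max\bigl\{\Lambda_0,\ \log\bigl(nT(\sigma_1+1/\sigma_1)\bigr)\bigr\},\qquad T\ge\Lambda^{24}.
\end{equation}
Let $T_0=\Lambda^9T$, $N=T_0+T$ and $\dmax=1/(\Lambda^2T)$. Fix any $\dmin\in[\Lambda^{18}/T^2,\dmax]$, and set
\begin{equation}\label{eq:schedule}
\eta_t=\eta_\star-\delta_t,\qquad
\delta_t=\begin{cases}\dmax, & t\le T_0,\\ \dmax\,(\dmin/\dmax)^{(t-T_0)/T}, & T_0\le t\le N,\\ \dmin, & t\ge N.\end{cases}
\end{equation}
The only randomness is in the initial point,
\begin{equation}\label{eq:init}
x_0=\omega\alpha z,\qquad \alpha=c_\star^{-T_0},\qquad z\sim\mathcal N(0,I_n),\quad \omega\sim\mathrm{Unif}[1,2]\ \text{ independent}.
\end{equation}

\begin{theorem}\label{thm:main}
Run \eqref{eq:gd} under either rule, with \eqref{eq:params}--\eqref{eq:init}. With probability at least $1-C/\Lambda$, for all $i\in[n]$,
\begin{equation}\label{eq:filter}
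\frac{|u_i^\top x_N|}{|u_1^\top x_N|}\le\exp\left(4\Lambda-\frac{cT}{\Lambda^2}\min\left\{\frac{\Delta_i}{\sqrt{\dmin}},\ \sqrt{\Delta_i},\ \sqrt{\dmax}\right\}\right),
\end{equation}
and consequently
\begin{equation}\label{eq:rayleigh}
1-\frac{\rho(x_N)}{\sigma_1}\le\frac{C\Lambda^3\sqrt{\dmin}}{T}.
\end{equation}
\end{theorem}

The proof is in \S\ref{sec:analysis}. Below, $\tO$ hides powers of the logarithms of $n$, $1/\epsilon$, the inverse gap, and $\sigma_1+1/\sigma_k$, with $k=1$ unless stated otherwise.

\begin{corollary}\label{cor:lanczos}
Let $\epsilon\in(0,1)$ and $\dmin=\Lambda^{18}/T^2$. For suitable $T$ and $\Lambda$, each of the following holds with probability at least $0.99$.
\begin{itemize}
\item[(i)] $N=\tO(1/\sqrt\epsilon)$ and $\rho(x_N)\ge(1-\epsilon)\sigma_1$.
\item[(ii)] If $\Delta_2\ge\Delta>0$, then $N=\tO(1/\sqrt{\Delta})$ and $\min_\pm\bigl\|x_N/\|x_N\|\pm u_1\bigr\|\le\epsilon$.
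\end{itemize}
\end{corollary}
\begin{proof}
For (i), use \eqref{eq:rayleigh} with $\Lambda=\lceil C\log(n(\sigma_1+1/\sigma_1)/\epsilon)\rceil$ and $T=\Lambda^{24}\lceil\epsilon^{-1/2}\rceil$. For (ii), replace $\epsilon$ by $\epsilon\Delta$ in $\Lambda$ and take $T=\Lambda^{24}\lceil\Delta^{-1/2}\rceil$. Then $\dmin\le\Delta$, so the right side of \eqref{eq:filter} is at most $\exp(4\Lambda-c\Lambda^7)$ for $i\ge2$.
\end{proof}

These guarantees concern the direction of $x_N$, while the loss $g(x_t)$ keeps oscillating. One rescaling removes the oscillation: in case (i), the vector $\hat x=\sqrt{\rho(x_N)}\,x_N/\|x_N\|$ has $g(\hat x)-\min g=(\sigma_1^2-\rho(x_N)^2)/4\le\epsilon\sigma_1^2/2$. The count $N$ includes the time needed to leave the small initialization.

\textbf{The threshold is sharp.} The next result allows arbitrary step-sizes, even ones chosen adaptively with full knowledge of $M$.

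\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/20]$ there is a positive semi-definite $M$ of dimension $O(\epsilon^{-3})$ such that, with probability at least $0.9$ over $z\sim\mathcal N(0,I_n)$, the following holds. Suppose that gradient descent on $g$ starts from a multiple of $z$ and reaches $\rho(x_N)\ge(1-\epsilon)\sigma_1$. Then $N\ge c/\sqrt\epsilon$. If moreover $\|x_0\|^2\le\sigma_1$ and $0<h_t\le(\eta_\star-\delta)/\sigma_1$ for all $t$ and some $\delta>0$, then
\[
N\ge\frac{c\sqrt\delta}{\epsilon}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $\delta$ the bound is $\Omega(1/\epsilon)$. Taking $\delta=\dmin$ shows that, under rule (A), the bound \eqref{eq:rayleigh} is optimal up to powers of $\Lambda$ for every admissible final step-size. The two theorems thus also give the complexity inside the transition: it is $\sqrt\delta/\epsilon$ for $\delta$ between $\epsilon$ and $\epsilon^{2/3}$, all up to logarithmic factors.

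\textbf{$k$-SVD.} We find the vectors one at a time. At stage $j$ we compress $M$ to the orthogonal complement of $\hat u_1,\dots,\hat u_{j-1}$, make $\lceil\log_2(10k)\rceil$ independent runs with rule (B), and keep the normalized output $\hat u_j$ with the largest Rayleigh quotient $\hat\sigma_j$.

\begin{theorem}\label{thm:ksvd}
Let $\epsilon\in(0,1)$, $k<n$, $\sigma_k>0$ and $\Delta=\min_{j\le k}(1-\sigma_{j+1}/\sigma_j)>0$. With $\tO(k/\sqrt\Delta)$ gradient steps in total, and with probability at least $0.9$, this procedure gives $|\hat\sigma_j-\sigma_j|\le\epsilon\sigma_j$ and $\min_\pm\|\hat u_j\pm u_j\|\le\epsilon$ for all $j\le k$.
\end{theorem}

The proof is in Appendix~\ref{app:ksvd}. The corresponding total in \cite[Theorem 2]{JS25} is $\tO(k^2/\Delta)$.

\section{Related Work}\label{sec:related}

\textbf{Eigenvector computation and matrix factorization.} The square-root rate is classical for Krylov methods \cite{KW92,MM15}. It is also attained by the power method with tuned momentum \cite{DHM18}, and locally by accelerated Riemannian gradient descent \cite{AVV24}. We do not improve on the complexity of these methods. Our point is that plain gradient descent attains it. The separation of norm and direction is taken from \cite{JS25}, where the norm converges. Here it must keep fluctuating. That a small initialization produces an initial power-method phase is due to St\"oger and Soltanolkotabi \cite{SS21}.

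\textbf{Acceleration by step-sizes.} On quadratics, Chebyshev step-sizes give full acceleration \cite{You53,AGZ21}. So do, asymptotically, step-sizes whose inverses follow the arcsine law \cite{PZ11,Kal17}. Altschuler and Parrilo \cite{AP24} extend this to separable convex functions, using the fact that the arcsine law has constant logarithmic potential on its support. Proposition~\ref{prop:edge} is the form this classical fact takes near an endpoint. For general smooth convex functions, predetermined schedules achieve the silver rate \cite{AP25} and no more \cite{YL26,JH26}. Adaptive rules built on Chebyshev schedules are studied for nonconvex problems in \cite{LZZ26}. The Chebyshev, arcsine and silver schedules use steps that are unboundedly longer than the inverse smoothness. In \eqref{eq:schedule}, all $\eta_t$ lie in an interval of length less than $1/T$.

\textbf{Large step-sizes and chaos.} Van den Doel and Ascher \cite{DA12} observed that fast gradient methods tend to be chaotic. Large constant step-sizes provably accelerate logistic regression on separable data, where the iterates eventually become stable \cite{WBT24}. For scalar quartic losses, the periodic and chaotic phases of gradient descent are described in \cite{CBG23,Hof26}. The constant $c_\star$ is familiar in that setting: it is the parameter beyond which orbits of the cubic map cross between the two wells, a crisis in the sense of \cite{GOY83}. In matrix factorization, \cite{LM25} finds chaos and fractal convergence regions, and \cite{Moo26} proves convergence to period-two orbits. To our knowledge, none of these works gives an accelerated rate for the direction. Our proof adapts two tools from hyperbolic dynamics: contraction estimates in the manner of Lasota and Yorke \cite{LY73}, and standard pairs with their growth lemma \cite{CD09}.

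\section{Building Intuition: The Norm Generates Chebyshev Shifts}\label{sec:intuition}

Dividing $M$ by $\sigma_1$ and $x_t$ by $\sqrt{\sigma_1}$, we assume $\sigma_1=1$ in this section and the next. Define
\[
b_t=1+\frac1{h_t},\qquad y_t=\frac{\|x_t\|}{\sqrt{b_t}},\qquad s_t=b_t-\|x_t\|^2=b_t(1-y_t^2),\qquad q_i(t)=\frac{u_i^\top x_t}{u_1^\top x_t}.
\]
We call $s_t$ the \emph{slack}. The update \eqref{eq:gd} reads $u_i^\top x_{t+1}=h_t(s_t-\Delta_i)\,u_i^\top x_t$, so
\begin{equation}\label{eq:direction}
q_i(t+1)=\Bigl(1-\frac{\Delta_i}{s_t}\Bigr)q_i(t).
\end{equation}
The direction therefore moves with an effective step-size $1/s_t$, which can be huge although $h_t$ is bounded.

The following discussion is heuristic. If $x_t$ is nearly parallel to $u_1$ and $h_t=\eta_\star-\delta$, then
\[
y_{t+1}\approx(1-\delta/c_\star)f(y_t),\qquad f(y)=c_\star\,y(1-y^2).
\]
The maximum of $f$ on $[0,1]$ is exactly $1$, which is what singles out $\eta_\star$. More precisely,
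\begin{equation}\label{eq:xi}
1-f(y)^2=\xi(y)^2,\qquad \xi(y)=\tfrac12(3y^2-1)\sqrt{4-3y^2},
\end{equation}
and $\xi$ has positive derivative on $(0,1)$. Hence $s_{t+1}\approx2\delta/\eta_\star+b_\star\xi(y_t)^2$. If chaos gives $y_t$ a smooth density, then the slack has an inverse square-root density at its lower edge, as Chebyshev nodes do. The average effect on \eqref{eq:direction} is given by the next identity.

\begin{proposition}\label{prop:edge}
For $a>0$ and $\zeta\in\mathbb C\setminus[a,\infty)$,
\[
\int_\RR\log\left|1-\frac{\zeta}{a+b_\star\xi^2}\right|d\xi=\frac{2\pi}{\sqrt{b_\star}}\left(\operatorname{Re}\sqrt{a-\zeta}-\sqrt a\right).
\]
\end{proposition}
\begin{proof}
For $A\in\mathbb C\setminus(-\infty,0]$, the integral $\int_\RR\log\frac{A+\xi^2}{a+\xi^2}\,d\xi$ vanishes at $A=a$ and has derivative $\pi/\sqrt A$. So it equals $2\pi(\sqrt A-\sqrt a)$. Take real parts and rescale $\xi$.
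\end{proof}

Letting $\zeta$ tend to $\Delta_i\ge a\approx\delta$, we see that $\log|q_i|$ drifts down at a rate of order $\sqrt\delta$. This is the acceleration.

Two difficulties remain. First, the drift is the result of a cancellation. Over $T$ steps, $\log|q_i|$ fluctuates by about $(T\sqrt{\Delta_i})^{1/2}$, which swamps the drift when $\delta\approx T^{-2}$ and $\Delta_i\gg\delta$. The warm-up resolves this. As $\delta_t$ passes through the value $\Delta_i$, the quantity $\log|q_i|$ drops by about $T\sqrt{\Delta_i}$, which pays for all of its later fluctuations. Second, the slacks are deterministic, they depend on the direction, and the norm can be trapped by a stable cycle. Most of the proof deals with this second difficulty.

\section{Convergence Analysis: Establishing Theorem~\ref{thm:main}}\label{sec:analysis}

We regard the iterates as functions of the scalar $\omega$. The proof has four parts: \emph{(i)} while the large components of the error are damped, the norm follows the map $f$; \emph{(ii)} the interval $[1,2]$ then splits into pieces on which the norm has a regular density; \emph{(iii)} on these pieces the drift of Proposition~\ref{prop:edge} holds, with exponential concentration; and \emph{(iv)} the drift keeps the large components damped, which closes the induction.

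We write $o(1)$ for quantities that tend to $0$ as $\Lambda\to\infty$, uniformly in everything else, and $a\asymp b$ for $cb\le a\le Cb$. The constant $\Lambda_0$ is chosen last. By \eqref{eq:params}, outside an event of probability $2e^{-\Lambda/2}$ the rescaled vector $z$ satisfies $e^{-\Lambda}\le|u_1^\top z|\le\|z\|\le e^\Lambda$. We fix such a $z$. Then $\|q(0)\|\le e^{2\Lambda}$, and probability is Lebesgue measure on $[1,2]$. With
\[
m_t=\frac{\sum_i\Delta_iq_i(t)^2}{\|q(t)\|^2}=1-\rho(x_t),\qquad v_t=\frac{\sum_i\Delta_i^2q_i(t)^2}{\|q(t)\|^2},
\]
and since $h_ts_t=(1+h_t)(1-y_t^2)$, the exact recursion for the norm, whenever $s_t>0$, is
\begin{equation}\label{eq:norm}
y_{t+1}=\Bigl(1-\frac{\delta_t}{c_\star}\Bigr)f(y_t)e^{\psi_t},\qquad
\psi_t=\frac12\log\Bigl(1-\frac{2m_t}{s_t}+\frac{v_t}{s_t^2}\Bigr)+\log\frac{1+h_t}{1+\eta_t}+\frac12\log\frac{b_t}{b_{t+1}}.
\end{equation}

\underline{\bf Step 1. The norm follows the cubic map.} We first remove the zero of the factor in \eqref{eq:direction}. For $\Delta\in(0,1]$, let
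\[
\theta_\Delta=\Lambda^{-5}\min\Bigl\{1,\sqrt{\dmax/\Delta}\Bigr\},\qquad
\chi_\Delta(s)=\log\left|1-\frac{(1+\ii\theta_\Delta)\Delta}{s}\right|,\qquad
L_t(\Delta)=\sum_{r<t}\chi_\Delta(s_r).
\]
Then $|q_i(t)|\le|q_i(0)|e^{L_t(\Delta_i)}$. We have $e^{2\chi_\Delta}=1-2\Delta/s+(1+\theta_\Delta^2)\Delta^2/s^2\ge(\theta_\Delta\Delta/s)^2$ and $\theta_\Delta\ge e^{-\Lambda}$. For $s\ge\dmin$ this gives
\begin{gather}
\chi_\Delta(s)\le-\frac{\Delta}{7s}\quad\text{if }\Delta\le\frac{5s}3,\qquad\qquad \chi_\Delta(s)\le\log^+\frac{2\Delta}{s}\le2\Lambda,\label{eq:chi1}\\
|\chi_\Delta(s)|\le C\Lambda\min\Bigl\{1,\frac\Delta s\Bigr\},\qquad\qquad \left|\frac{d\chi_\Delta}{ds}\right|\le\frac{2}{\theta_\Delta s}.\label{eq:chi2}
\end{gather}
In particular, a step with slack at least $3/5$ decreases every $L_t(\Delta)$, and $\theta_\Delta\chi_\Delta=o(1)$.

\begin{definition}
A parameter $\omega$ is \emph{quiet at time $t$} if $s_r\ge\delta_r$ for all $r<t$, and $L_t(\Delta_i)\le-\Lambda^2$ for all $i$ with $\Delta_i\ge\delta_t/\Lambda^2$.
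\end{definition}

Let primes denote derivatives in some local coordinate on $[1,2]$, and set
\[
H_r=\sum_{j<r}|(\log s_j)'|,\qquad K_r=\sum_{j<r}|(\log s_j)''| .
\]
We write $\varphi=\cO_r(a)$ if $|\varphi|\le Ca$, $|\varphi'|\le CaH_r$ and $|\varphi''|\le Ca(K_r+H_r^2)$ at the point considered.

\begin{lemma}[Small perturbation]\label{lem:quiet}
Let $\omega$ be quiet at time $t$, and let $r\ge t$. Suppose that $s_t,\dots,s_{r-1}$ are all at least $3/5$, except possibly one, which is at least $\delta_t$. Then $m_r=\cO_r(\delta_t/\Lambda^2)$ and, if $r>t$, $\psi_{r-1}=\cO_r\bigl(\delta_t/(\Lambda^2s_{r-1})\bigr)$.
\end{lemma}

All lemmas of this section are proved in Appendix~\ref{app:lemmas}. In the setting of Lemma~\ref{lem:quiet} we have $b_r=b_\star+O(\delta_t)$, so $y_r\le0.79$ implies $s_r\ge3/5$.

We observe the norm at its returns to $I=[0.33,0.79]$, an interval that contains the critical point $1/\sqrt3$ and on which $f>0.76$. Between returns, the norm rises, falls, and then climbs back.

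\begin{lemma}[One excursion]\label{lem:excursion}
Let $\omega$ be quiet at time $t$, with $y_t\in I$. Suppose that $y_t$ is a local coordinate, and that $H_t\le\Lambda$ and $K_t\le1/\delta_t$ in this coordinate. Write $\delta=\delta_t$, $\xi=\xi(y_t)$, $s=s_{t+1}$ and $G=|\xi|/(\delta+\xi^2)$.
\begin{itemize}
\item[(i)] We have $s=(2/\eta_\star+o(1))\delta+(b_\star+o(1))\xi^2\ge1.2\,\delta$, and $(s-b_\star\xi^2)'=O(\delta)$.
\item[(ii)] Suppose $|\xi|\ge\Lambda\delta$. Let $r\ge t+2$ be such that $y_j\le0.35$ for $t+2\le j<r$. Then
\[
r-t\le C\Lambda,\quad |(\log y_r)'|\asymp G,\quad |(\log y_r)''|\le C/s,\quad H_r-H_t\le CG,\quad K_r-K_t\le C/s .
\]
\item[(iii)] If in addition $y_r\in I$, then $|y_r'|\ge4/3$.
\end{itemize}
\end{lemma}

The return map is thus expanding outside the \emph{hole} $|\xi|<\Lambda\delta$. We will give up on parameters that enter the hole.

\underline{\bf Step 2. Cutting the parameter interval.} Cuts create discontinuities in the density of $y_t$, and these could spoil the cancellation in Proposition~\ref{prop:edge}. Whenever possible, we therefore cut at parameters whose orbits never again approach the critical point.

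Let $p=(1-1/c_\star)^{1/2}\approx0.784$ be the positive fixed point of $f$, where $f'(p)\approx-2.196$. Given a time $r$, let $j\ge0$ be least with $|y_{r+j}-p|>0.001$. We call $\omega$ \emph{high} or \emph{low} at time $r$ according to whether $(-1)^j(y_{r+j}-p)$ is positive or negative. If there is no such $j$, we call it \emph{pinned} at time $r$. We call it \emph{late} at time $r$ if it is low at both $r$ and $r+1$.

\begin{definition}
A \emph{piece} with time $t$ is a nondegenerate compact interval $W\subset[1,2]$ with the following properties. The function $y_t$ is a coordinate on $W$ with values in $I$, and in this coordinate $H_t\le\Lambda$ and $K_t\le1/\delta_t$. Neither endpoint is high at $t$ or low at $t+1$. Each endpoint is marked as \emph{free} or as an \emph{anchor}, and anchors are pinned at $t+1$. A piece with two anchors is called \emph{full}, and must satisfy $y_t(W)\supset[0.35,0.78]$. We write $|W|$ for the length of $y_t(W)$.
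\end{definition}

Consider an interval $J$ whose endpoints are not high at time $r$. We \emph{follow $J$ from time $r$} by the following rule.
\begin{itemize}
\item If no endpoint is late at $r$, output $J$ with time $r$.
\item If both are late, follow $J$ from time $r+1$.
\item If exactly one is late, cut $J$ at a parameter that is low at $r$ and pinned at $r+1$, and mark this parameter as an anchor. Follow the part containing the late endpoint from time $r+1$. Output the other part with time $r$, unless it is a single point.
\end{itemize}
Now let $W$ be a piece with time $t$ whose parameters are all quiet at $t$, and let $\delta=\delta_t$. We \emph{split} $W$ as follows. Remove the hole. Cut the rest at the points $|\xi|=2^{-j}\sqrt\delta$, $j\ge0$. Cut each resulting interval inside $\{|\xi|\le\sqrt\delta\}$ into $Q$ parts of equal length in $y_t$, where $Q$ is an absolute constant. Mark all new endpoints as free, and follow every interval from time $t+2$. The outputs are the \emph{children} of $W$.

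\begin{lemma}[Splitting]\label{lem:split}
The splitting is well defined. The children are pieces with times in $[t+2,t+C\Lambda]$, and up to endpoints they partition $W$ minus the hole. On a child with time $r$, Lemma~\ref{lem:excursion}(ii)--(iii) applies.
\end{lemma}

\begin{lemma}[Initial pieces]\label{lem:initial}
Up to endpoints, $[1,2]$ is partitioned by pieces with times $t_0=T_0+O(\Lambda^7)$, which have at most two free endpoints in total. On them, $s_r\in[3/4,2]$ for $r<t_0$, and $\log|d\omega/dy_{t_0}|$ and its derivative are bounded by $C$.
\end{lemma}

The initial pieces form generation $0$, their children form generation $1$, and so on. For a piece of generation $l$, let $t_0<\dots<t_l$ be the times of its ancestors and of itself.

\underline{\bf Step 3. Drift and concentration.} Fix $\Delta\in[\dmin,1/\Lambda]$ and a generation $l_0$, and write $\theta=\theta_\Delta$ and $\chi=\chi_\Delta$. On a piece $W$ of generation $l$, consider the weighted density
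\[
\phi=\left|\frac{d\omega}{dy_{t_l}}\right|\exp\Bigl(\theta\sum_{l_0\le j<l}\chi(s_{t_j+1})\Bigr),
\]
as a function of $y_{t_l}$. For $l\le l_0$ there is no weight. Let $\mu(W)=\int\phi$, let $S(W)$ be the sum of the values of $\phi$ at the free endpoints, and let $V(W)=\mu(W)^{2/3}S(W)^{1/3}$. Full pieces have $S=V=0$.

\begin{lemma}[Distortion and growth]\label{lem:growth}
If $Q$ is large enough, every piece satisfies $|(\log\phi)'|\le C/|W|$. When a piece $W$ with time $t$ is split, the sums over its children $W'$ satisfy
\begin{align*}
&\textstyle\sum S(W')\le C\mu(W)/\Lambda, &&\textstyle\sum V(W')\le C\sqrt{\delta_t}\,\mu(W), &&\text{if $W$ is full,}\\
&\textstyle\sum S(W')\le0.8\,S(W), &&\textstyle\sum V(W')\le0.95\,V(W), &&\text{otherwise.}
\end{align*}
\end{lemma}

In particular, $\phi$ varies by at most a constant factor on each piece. Hence $\sup\phi\le C\mu$ on full pieces, while $\sup\phi\le CS$ and $\mu\le CV$ on the others. On full pieces we can use Proposition~\ref{prop:edge}. On the others the cancellation may fail, but the decrease of $V$ pays for it.

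\begin{lemma}[Drift]\label{lem:drift}
There are absolute constants $\beta,c_1,C_1>0$ with the following property. Let
\[
\Psi=\mu+\beta\theta V,\qquad D_t(\Delta)=c_1\sqrt{\delta_t}-C_1\Lambda^{-3}\sqrt{\min\{\Delta,\dmax\}}-C_1\Lambda^2\Delta .
\]
If a piece $W$ with time $t$ is split and $\delta_t\le\Delta$, then $\sum\Psi(W')\le e^{-\theta D_t(\Delta)}\,\Psi(W)$.
\end{lemma}

\underline{\bf Step 4. The warm-up keeps the orbit quiet.} Let $\mathcal T$ consist of all the numbers $\Delta_i$ and $\delta_t$ that lie in $[\dmin,1/\Lambda]$. Call a piece of generation $l$ \emph{good} if, at each of its points,
\begin{equation}\label{eq:window}
\sum_{l_0\le j<l}\Bigl(\chi_\Delta(s_{t_j+1})+D_{t_j}(\Delta)\Bigr)\le\frac{4\Lambda}{\theta_\Delta}\qquad\text{for all }\Delta\in\mathcal T\text{ and }l_0<l\text{ with }\delta_{t_{l_0}}\le\Delta .
\end{equation}

\begin{lemma}\label{lem:warmup}
Suppose that a piece with time $t\le N$ and all its ancestors are good. Then its parameters are quiet at time $t$. If $t\ge N-C\Lambda$, they also satisfy, for all $i$ with $\Delta_i>0$,
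\begin{equation}\label{eq:final}
L_t(\Delta_i)\le-cT\Lambda^{-2}\min\Bigl\{\Delta_i/\sqrt{\dmin},\ \sqrt{\Delta_i},\ \sqrt{\dmax}\Bigr\}.
\end{equation}
\end{lemma}

\underline{\bf Step 5. Putting everything together.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the initial pieces. Discard every piece that is not good. Split every good piece with time at most $N$, which Lemma~\ref{lem:warmup} allows. Each generation takes at least two steps, so there are at most $T$ generations.

\emph{The holes.} For the unweighted density, let $S_l$ be the sum of $S$ over generation $l$. Lemmas~\ref{lem:initial} and~\ref{lem:growth} give $S_0\le C$ and $S_{l+1}\le0.8\,S_l+C/\Lambda$, so $S_l\le C$. The hole of a piece has probability at most $C\Lambda\dmax\sup\phi\le C\Lambda\dmax(\mu+S)$. All the holes together have probability at most $CT\Lambda\dmax=C/\Lambda$.

\emph{The discarded pieces.} Fix $\Delta\in\mathcal T$ and $l_0<l$. By H\"older's inequality and $S_{l_0}\le C$, the sum of $\Psi$ over generation $l_0$ is at most $C$. Iterating Lemma~\ref{lem:drift} gives
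\[
\sum_W\int_W\exp\Bigl(\theta\sum_{l_0\le j<l}\bigl(\chi(s_{t_j+1})+D_{t_j}(\Delta)\bigr)\Bigr)d\omega\le C,
\]
where $W$ ranges over the pieces of generation $l$ with $\delta_{t_{l_0}}\le\Delta$. The integrand varies by at most a constant factor on each piece, because the weighted and unweighted densities both do. So the pieces on which \eqref{eq:window} fails somewhere have probability at most $Ce^{-4\Lambda}$. There are at most $(n+T+1)T^2\le3e^{3\Lambda}$ triples $(\Delta,l_0,l)$. The discarded pieces therefore have probability at most $Ce^{-\Lambda}$.

\emph{Conclusion.} Every remaining parameter lies in a piece with time greater than $N$, whose parent has a time $t\in[N-C\Lambda,N]$. At most one of $s_t,\dots,s_{N-1}$ is below $3/5$, so $L_N\le L_t+2\Lambda$ by \eqref{eq:chi1}. Together with \eqref{eq:final} and $|q_i(0)|\le e^{2\Lambda}$, this gives \eqref{eq:filter}. If $\Delta_i=0$, then $q_i$ is constant and \eqref{eq:filter} is immediate.

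Finally, let $\gamma=C\Lambda^3\sqrt{\dmin}/T$, which is at most $\dmin$. For $C$ large, \eqref{eq:filter} gives $|q_i(N)|\le e^{-2\Lambda}$ whenever $\Delta_i\ge\gamma$. Hence $m_N\le\gamma+ne^{-4\Lambda}\le2\gamma$, which is \eqref{eq:rayleigh}.
\end{proof}

\section{Conclusion}

Gradient descent on the rank-one factorization loss can match the Lanczos method exactly when its step-sizes may approach $(\frac{3\sqrt3}{2}-1)/\sigma_1$, and a monotone warm-up is then enough. The progress is made during the spikes of the loss, when the iterate is thrown close to the origin.

The result is about exponents. The powers of $\Lambda$ are large and not optimized, the initialization is exponentially small in $N$, and arithmetic is exact. We make no claim about practical running times. We also do not know whether the warm-up is necessary. With a constant step-size, that is with $\dmin=\dmax$, Theorem~\ref{thm:main} gives only $\tO(\epsilon^{-2/3})$ iterations. Reaching the Lanczos rate in that case would require control of orbits that are not quiet.

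\appendix

\section{Proofs of the Lemmas}\label{app:lemmas}

Since $\dmax/\dmin\le e^\Lambda$, each step reduces $\delta_t$ by a factor of at most $e^{\Lambda/T}$. We write $w_r=\log y_r$. When $y_r\le0.35$, differentiating \eqref{eq:norm} and $s_r=b_r(1-y_r^2)$ gives, with $a_r=(1-3y_r^2)/(1-y_r^2)\in[0.7,1]$,
\begin{equation}\label{eq:climb}
\begin{aligned}
w_{r+1}'&=a_rw_r'+\psi_r', & |(\log s_r)'|&\le C\bigl(y_r^2|w_r'|+|m_r'|\bigr),\\
w_{r+1}''&=a_rw_r''+O(y_r^2w_r'^2)+\psi_r'',\qquad & |(\log s_r)''|&\le C\bigl(y_r^2(|w_r''|+w_r'^2)+|m_r''|+m_r'^2\bigr).
\end{aligned}
\end{equation}
If also $\psi_r=o(1)$, then $y_{r+1}\ge2y_r$. Along any run of such steps, $\sum y_r\le C$ and $\prod a_r\ge c$.

\subsection{Proof of Lemma~\ref{lem:quiet}}

Let $\delta=\delta_t$. Bounds of the form $\cO_r$ multiply under products. We have $q_i(r)=q_i(0)\prod_{j<r}\varphi_j$, where $\varphi_j=1-\Delta_i/s_j$ satisfies
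\[
|\varphi_j'|=\frac{\Delta_i}{s_j}|(\log s_j)'|,\qquad |\varphi_j''|\le\frac{\Delta_i}{s_j}\Bigl(|(\log s_j)''|+|(\log s_j)'|^2\Bigr).
\]
All these slacks are at least $\delta$. If $\Delta_i<\delta/\Lambda^2$, then $\Delta_i/s_j\le\varphi_j$, so $q_i(r)=\cO_r(|q_i(r)|)$.

Otherwise we use $|\varphi_j|\le e^{\chi_{\Delta_i}(s_j)}$ and $\Delta_i/s_j\le e^{\chi_{\Delta_i}(s_j)}/\theta_{\Delta_i}$. By \eqref{eq:chi1}, $L_r(\Delta_i)\le-\Lambda^2+2\Lambda$. Therefore
\[
q_i(r)=\cO_r\bigl(\theta_{\Delta_i}^{-2}|q_i(0)|e^{L_r(\Delta_i)}\bigr)=\cO_r\bigl(e^{-\Lambda^2/2}\bigr).
\]
Since $\|q(r)\|\ge1$ and $n\le e^\Lambda$, the quotient rule gives $m_r=\cO_r(\delta/\Lambda^2)$ and $v_r=\cO_r(\delta^2/\Lambda^4)$. If $r>t$, the same holds at time $r-1$.

Up to a constant of size $O(\eta_r-\eta_{r-1})=O(\delta\Lambda/T)$, the quantity $\psi_{r-1}$ is a smooth function of $m_{r-1}/s_{r-1}$, $v_{r-1}/s_{r-1}^2$, $m_{r-1}$ and $m_r$ that vanishes at the origin. As $\delta\le s_{r-1}\le2$, each of these four arguments is $\cO_r(\delta/(\Lambda^2s_{r-1}))$, and in particular is $o(1)$. The chain rule completes the proof. \qed

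\subsection{Proof of Lemma~\ref{lem:excursion}}

\underline{Proving (i).} By Lemma~\ref{lem:quiet}, $s_t\ge3/5$ and the first two derivatives of $\log s_t$ are $O(1)$. So $H_{t+1}\le2\Lambda$ and $K_{t+1}\le2/\delta$. Let $E=(1-\delta/c_\star)^2e^{2\psi_t}$ and $b=b_{t+1}$. By Lemma~\ref{lem:quiet} again,
\[
E=1-\frac{2\delta}{c_\star}+o(\delta),\qquad b=b_\star+O(\delta),\qquad E',\,b'=o(\delta),\qquad E'',\,b''=o(1).
\]
By \eqref{eq:xi} and \eqref{eq:norm}, $s=b(1-E+E\xi^2)$. Since $2b_\star/c_\star=2/\eta_\star\approx1.25$, this gives (i), and also $s''=O(1)$.

\underline{Proving (ii).} Here $G\ge\frac12\min\{\Lambda,1/|\xi|\}\ge\frac12$ and $G^2\le C/s$. By (i), $|s'|\asymp|\xi|$, so $|(\log s)'|\asymp G$ and $|(\log s)''|\le C/s$. Thus $H_{t+2}\le2\Lambda+CG$ and $K_{t+2}+H_{t+2}^2\le C/\delta$. Lemma~\ref{lem:quiet} gives $\psi_{t+1}'=o(G)$ and $\psi_{t+1}''=o(1/s)$. Next,
\[
w_{t+2}=\text{const}+\log(s/b)+\tfrac12\log(1-s/b)+\psi_{t+1},
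\]
and $s/b=1-y_{t+1}^2<1/2$ because $f>0.76$ on $I$. So the derivative of the third term is at most half that of the second in absolute value. We obtain
\[
y_{t+2}\asymp s,\qquad |w_{t+2}'|\asymp G,\qquad |w_{t+2}''|\le C/s .
\]
From time $t+2$ to time $r$ the value $y_j$ at least doubles at each step, so $r-t\le C\Lambda$.

Now suppose that the weaker bounds $|w_j'|\le\Lambda^{1/4}G$ and $|w_j''|\le\Lambda^{1/2}/s$ hold from time $t+2$ up to some time $r'<r$. The right column of \eqref{eq:climb}, Lemma~\ref{lem:quiet} and Gr\"onwall's inequality over $O(\Lambda)$ steps give
\[
H_{r'+1}\le C(\Lambda+\Lambda^{1/4}G),\qquad K_{r'+1}+H_{r'+1}^2\le C\Lambda^{1/2}/\delta .
\]
Summing over $t+2\le j\le r'$, we get $\sum(|\psi_j'|+|m_j'|)=o(G)$ and $\sum(|\psi_j''|+|m_j''|+m_j'^2)=o(1)$. The left column of \eqref{eq:climb} then gives $|w_{r'+1}'|\asymp G$ and $|w_{r'+1}''|\le C/s$, with absolute constants. By induction these bounds hold up to time $r$. Inserting them in the right column bounds $H_r-H_t$ and $K_r-K_t$ as claimed.

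\underline{Proving (iii).} By (ii), $|y_r'|\ge c\min\{\Lambda,1/|\xi|\}$. This is at least $2$ if $|\xi|\le\xi_0$, for a small absolute constant $\xi_0$. If $|\xi|>\xi_0$, then $r-t\le C$, and $\psi_j,\psi_j'=o(1)$ for $t\le j<r$. Hence $y_r$ and $y_r'$ are within $o(1)$ of the iterate $f^{r-t}(y_t)$ and of its derivative. By \eqref{eq:xi},
\[
|f'(y)|\,\frac{f(y)}{f(f(y))}=\frac{4}{|1-3y^2|\,(4-3y^2)}\qquad\text{for }y\in(0,1),\ y\ne1/\sqrt3 .
\]
The right side is always at least $1$, and it is at least $16/9$ when $y>1/\sqrt3$. The latter holds at the point $f(y_t)$. Multiplying along the orbit, the left sides telescope, and
\[
|(f^{r-t})'(y_t)|\ge\frac{16}{9}\cdot\frac{f(f^{r-t}(y_t))}{f(y_t)}\ge\frac{16}{9}\cdot0.76>1.35 . \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:split}}

Lemma~\ref{lem:quiet} gives $y_{j+1}=f(y_j)+o(1)$ throughout the excursion, and afterwards for as long as the orbit stays within $0.001$ of $p$. At the times we consider, the labels therefore obey four rules.
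\begin{itemize}
\item[(a)] High at $r$ implies low at $r+1$, and pinned at $r$ implies pinned at $r+1$. This follows from the definition if $|y_r-p|\le0.001$, and from $f'<-2$ on $[p,1]$ otherwise.
\item[(b)] Low at $r$ and not high at $r+1$ implies $y_r<0.35$. Indeed, the definition excludes $|y_r-p|\le0.001$, and $f>p+0.002$ on $[0.35,p-0.001]$.
\item[(c)] Not high at $r$ and not low at $r+1$ implies $y_r\in I$. Indeed, $p+0.001<0.79$, and $f<0.77$ on $[0,0.33]$.
\item[(d)] Being high at $r$, and being low at $r$, are open conditions on $\omega$. The only case to check is that $|y_j-p|=0.001$ at some time $j$. Then $y_{j+1}-p$ has the opposite sign and a larger modulus, so an exit at $j$ and an exit at $j+1$ give the same label.
\end{itemize}

The new free endpoints have $y_{t+1}=1-o(1)$, so they are high at $t+1$. By (a), no endpoint is high at $t+2$.

Consider an interval $J$ that is being followed at time $r$. Assume inductively that its endpoints are not high at $r$, and that $y_j\le0.35$ on $J$ for $t+2\le j<r$. By Lemma~\ref{lem:excursion}(ii), $y_r$ is monotone on $J$. Suppose exactly one endpoint is late. By (b), it is an endpoint of the interval $J\cap\{y_r\le0.35\}$. All points of this interval are low at $r$, and its other endpoint is not low at $r+1$. By (d) and connectedness, it contains a point that is pinned at $r+1$. So the required cut exists. In all cases, the part passed on to time $r+1$ has endpoints that are low at $r$ and not high at $r+1$. By (b) and monotonicity, the inductive assumption persists. By Lemma~\ref{lem:excursion}(ii), the process ends by time $t+C\Lambda$.

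An output with time $r$ has endpoints that are not high at $r$ and not low at $r+1$. Its image lies in $I$ by (c). Let $F$ be $y_r$ as a function of $y_t$. Lemma~\ref{lem:excursion} gives
\begin{equation}\label{eq:F}
|F'|\ge\tfrac43,\qquad |F'|\asymp G,\qquad \frac{|F''|}{|F'|}\le\frac C{|\xi|},\qquad \frac{|F''|}{F'^2}\le C\Bigl(1+\frac{\delta}{\xi^2}\Bigr).
\end{equation}
By the chain rule and $|\xi|\ge\Lambda\delta$, in the new coordinate $y_r$ we have
\[
H_r\le\tfrac34\Lambda+C\le\Lambda,\qquad K_r\le\frac{9}{16\,\delta}+C\Lambda\Bigl(1+\frac1{\Lambda^2\delta}\Bigr)\le\frac1\delta\le\frac1{\delta_r}.
\]
Finally, an interval being followed has at most one anchor. This holds at time $t+2$ because the hole separates the ends of a full piece, and it persists because late endpoints are not anchors. So an output with two anchors has one created at time $r$, where $y_r<0.35$, and an older one that is pinned at $r$, where $y_r>0.78$. \qed

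\subsection{Proof of Lemma~\ref{lem:initial}}

Consider times $r$ up to which $y_j\le0.35$. The slacks then lie in $[3/4,2]$, so $L_r(\Delta)\le-r\Delta/14$ by \eqref{eq:chi1}. In particular, $1\le\|q(r)\|\le e^{2\Lambda}$ and $\rho(x_r)\ge e^{-4\Lambda}$. We use the coordinate $\log\omega$, and put
\[
e_r=H_r+K_r+|w_r'-1|+|w_r''|,\qquad\text{so that } e_0=0 .
\]

\underline{Up to time $T'=T_0/\Lambda^2$.} In the proof of Lemma~\ref{lem:quiet}, use the bounds $|\varphi_j|\le1$ and $\Delta_i/s_j\le4/3$. They give $q_i(r)=\cO_r(|q_i(0)|)$. The argument of the first logarithm in $\psi_r$ equals $\|q(r+1)\|^2/\|q(r)\|^2\ge e^{-4\Lambda}$. Hence $m_r=\cO_r(e^{C\Lambda})$, $\psi_r=\cO_{r+1}(e^{C\Lambda})$ and $|\psi_r|\le C\Lambda$. Since $\Lambda T'=o(T_0)$, we get $y_r=\alpha^{1+o(1)}$ for $r\le T'$. By \eqref{eq:climb}, $e_{r+1}\le e^{C\Lambda}(e_r+y_r^2)$ as long as $e_r\le1$. Thus $e_{T'}\le\alpha^{2-o(1)}\le y_{T'}$.

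\underline{After time $T'$.} Every $\omega$ is quiet at $T'$, because $T'\dmax/\Lambda^2=\Lambda^3$. So Lemma~\ref{lem:quiet} applies, and $y_r$ at least doubles at each step until it exceeds $0.35$. This happens before time $2T_0$. Suppose $e_j\le\Lambda y_j$ for $T'\le j\le r$. Then the terms of \eqref{eq:climb} that involve $\psi_j$ or $m_j$ are $o(y_j)$. Summing \eqref{eq:climb} gives $w_{r+1}'\asymp1$ and $e_{r+1}\le Cy_{r+1}$, so these bounds hold throughout by induction.

Follow $[1,2]$, with both endpoints free, from time $T'$. The argument of Lemma~\ref{lem:split} applies, with the bounds just proved in place of Lemma~\ref{lem:excursion}. It yields pieces with $H_{t_0},K_{t_0}\le C$ and with the stated bounds on the density.

\underline{The exit time.} We have $u_1^\top x_{t_0}=u_1^\top x_0\prod_{r<t_0}(1+h_r)(1-y_r^2)$, and
\[
\log(1+h_r)=\log c_\star+O(\dmax)+O\bigl(\log(1/\rho(x_r))\bigr).
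\]
For every $\gamma>0$ we have $m_r\le\gamma+e^{4\Lambda-r\gamma/7}$, so $m_r\le C\Lambda/r$ for $1\le r\le t_0$. Together with $\rho(x_r)\ge e^{-4\Lambda}$, this gives $\sum_{r<t_0}\log(1/\rho(x_r))\le C\Lambda^2$. Also $t_0\dmax\le2\Lambda^7$ and $\sum y_r^2\le C$. Therefore $\log y_{t_0}=(t_0-T_0)\log c_\star+O(\Lambda^7)$. As $y_{t_0}\in I$, we conclude that $t_0=T_0+O(\Lambda^7)$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

The density $\tilde\phi$ of a child satisfies $\tilde\phi\circ F=\phi\,e^{\theta\chi(s)}/|F'|$, where the factor $e^{\theta\chi(s)}=1+o(1)$ is absent if the parent has generation less than $l_0$. By \eqref{eq:chi2}, $|(\theta\chi(s))'|\le CG\le C/|\xi|$. With $R=|(\log\phi)'|$, the bounds \eqref{eq:F} give
\begin{equation}\label{eq:R}
\tilde R\circ F\le\frac{R+C/|\xi|}{|F'|}.
\end{equation}
Call a child \emph{inner} if it lies in $\{|\xi|\le\sqrt\delta\}$, and \emph{outer} otherwise.

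\underline{Distortion.} Initial pieces satisfy $R\le C_0/|W|$ for an absolute constant $C_0$. We show by induction that inner children satisfy the same bound, and that all pieces satisfy $R\le A/|W|$, with $A$ independent of $Q$.

On an outer child, $|F'|\asymp1/|\xi|$. So $\tilde R\circ F\le R/|F'|+C$ and $|F''|/F'^2\le C$. Given a piece $W$, let $W_0$ be its most recent ancestor, possibly itself, that is initial or inner. Let $\Phi$ be the composition of the return maps from $W_0$ to $W$. Each of them expands by at least $4/3$, so summing geometric series gives
\[
\frac{|\Phi''|}{\Phi'^2}\le C,\qquad R\circ\Phi\le\frac{C_0}{|W_0|\,|\Phi'|}+C .
\]
By the first bound, $|\Phi'|$ varies by at most a constant factor, so $|\Phi'|\ge c|W|/|W_0|$. The second bound then gives $R\le A/|W|$.

An inner child $W'$ of $W$ has length at most $C\min\{|W|,|\xi|\}/Q$ in the coordinate $y_t$. On it, $|\xi|$ and $|F'|$ vary by at most a constant factor. So \eqref{eq:R} gives $\tilde R\,|W'|\le C(A+C)/Q$. We fix $Q$ so that this is at most $C_0$.

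\underline{Growth.} The free endpoints of the children are free endpoints of $W$, each used at most once, or new cut points. There are $O(1)$ new cut points at each dyadic scale $|\xi|\asymp a$, for $\Lambda\delta\le a\le\sqrt\delta$, and there $|F'|\asymp a/\delta$. Hence
\[
\sum S(W')\le\bigl(\tfrac34+o(1)\bigr)S(W)+C\sup\phi\,\sum_a\frac\delta a\le\bigl(\tfrac34+o(1)\bigr)S(W)+\frac{C\sup\phi}{\Lambda}.
\]
By the distortion bound, $\sup\phi\le C\mu(W)$ if $W$ is full, and $\sup\phi\le CS(W)$ otherwise. This proves both claims on $S$. If $W$ is not full, then $\sum\mu(W')\le(1+o(1))\mu(W)$ and H\"older's inequality give $\sum V(W')\le(0.8^{1/3}+o(1))V(W)\le0.95\,V(W)$.

Let $W$ be full. An outer child with a free endpoint has it at $|\xi|=\sqrt\delta$. Since $|F'|\ge c/|\xi|$ and its image has length at most $1$, it lies in $\{|\xi|\le C\sqrt\delta\}$. So at each scale $a$, the children that are not full have total mass at most $Ca\mu(W)$, and total $S$ at most $C(\delta/a)\mu(W)$. By H\"older's inequality,
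\[
\sum V(W')\le C\mu(W)\sum_a a^{2/3}(\delta/a)^{1/3}\le C\sqrt\delta\,\mu(W). \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $\delta=\delta_t$ and $s=s_{t+1}$, and let $\mu$, $V$, $\Psi$ refer to $W$. The total mass of the children is at most $\int\phi\,e^{\theta\chi(s)}$, where the integral includes the hole.

\underline{Full pieces.} Change variables from $y_t$ to $\xi$. The range of $\xi$ contains $[-\frac12,\frac12]$. By Lemma~\ref{lem:growth}, the density becomes $\phi_0(1+O(|\xi|))$, with a constant $\phi_0\asymp\mu$. By Lemma~\ref{lem:excursion}(i),
\[
s=\hat s+O(\delta|\xi|),\qquad \hat s=a+b_\star\xi^2,\qquad a\in[1.2\,\delta,1.3\,\delta],
\]
where $a$ is the value of $s$ at $\xi=0$. We compare $\int\phi\,\chi(s)$ with $\phi_0\int_\RR\chi(\hat s)\,d\xi$ in three moves, each justified by \eqref{eq:chi2}.
\begin{itemize}
\item Replacing the density by $\phi_0$ costs at most $C\phi_0\Lambda\int_{-1}^1\min\{1,\Delta/\xi^2\}|\xi|\,d\xi\le C\phi_0\Lambda^2\Delta$.
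\item Replacing $s$ by $\hat s$ costs at most $C\phi_0\theta^{-1}\int_{-1}^1\delta|\xi|/\hat s\,d\xi\le C\phi_0\Lambda\delta/\theta$. Since $1/\theta\le\Lambda^5\sqrt{\Delta/\delta}$ and $T\ge\Lambda^{24}$, we have $\Lambda\delta/\theta\le\Lambda^{12}\delta+\Delta=o(\sqrt\delta)+\Delta$.
\item Extending the integral to $\RR$ costs at most $C\phi_0\Lambda\Delta$.
\end{itemize}
Now apply Proposition~\ref{prop:edge} with $\zeta=(1+\ii\theta)\Delta$. If $\Delta\le2a$, then $\operatorname{Re}\sqrt{a-\zeta}\le\sqrt{(a-\Delta)^++\theta\Delta}\le\sqrt{0.31\,\delta}$, because $\Delta\ge\delta$. If $\Delta>2a$, then $\operatorname{Re}\sqrt{a-\zeta}\le\theta\Delta/(2\sqrt{\Delta-a})\le\theta\sqrt\Delta$. In both cases,
\[
\operatorname{Re}\sqrt{a-\zeta}-\sqrt a\le-\tfrac12\sqrt\delta+\theta\sqrt\Delta .
\]
Also $\int\phi\,\chi(s)^2\le C\mu\Lambda^2\sqrt\Delta$ by \eqref{eq:chi2}, and $e^{\theta\chi}\le1+\theta\chi+\theta^2\chi^2$. Adding the bound on $\sum V(W')$ from Lemma~\ref{lem:growth}, we obtain
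\[
\sum\Psi(W')\le\mu\Bigl[1+\theta\bigl(-c\sqrt\delta+C\Lambda^2\theta\sqrt\Delta+C\Lambda^2\Delta+C\beta\sqrt\delta\bigr)\Bigr].
\]
Fix $\beta$ with $C\beta\le c/2$. Since $\Psi=\mu$ and $\theta\sqrt\Delta=\Lambda^{-5}\sqrt{\min\{\Delta,\dmax\}}$, the claim follows.

\underline{Other pieces.} By \eqref{eq:chi1}, $e^{\theta\chi(s)}-1\le2\theta\log^+(2\Delta/s)\le C\theta\Delta^{1/6}|\xi|^{-1/3}$. Splitting the integral at $|\xi|=\mu/\sup\phi$ gives $\int\phi\,|\xi|^{-1/3}\le C\mu^{2/3}(\sup\phi)^{1/3}\le CV$. Using $\Delta\le1/\Lambda$ and $\Psi\le CV$, we get
\[
\sum\Psi(W')\le\mu+C\theta\Lambda^{-1/6}V+0.95\,\beta\theta V\le\Psi-0.04\,\beta\theta V\le(1-c\theta)\Psi .
\]
This suffices, because $D_t(\Delta)\le c_1\sqrt\delta=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:warmup}}

Let $t=t_l$. Before time $t$, only the slacks $s_{t_j+1}$ can be below $3/5$, so only they can increase $L$. All slacks satisfy $s_r\ge1.2\,\delta_r$. By Lemma~\ref{lem:initial}, $L_{t_0}(\Delta)\le-T_0\Delta/15$. Put $T_1=T_0+T/\Lambda$, and note that
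\[
\delta_{r}\ge\dmax/e\ \text{ for } r\le T_1,\qquad T_0\dmax=\Lambda^7,\qquad T\Lambda^{-2}\sqrt{\dmin}\ge\Lambda^7 .
\]

\underline{Step 1. The effective step-sizes add up.} We claim that for $j\le l$ with $t_j\ge T_1$,
\begin{equation}\label{eq:tau}
\sum_{r<t_j}\frac1{s_r}\ge\frac{cT}{\Lambda^2\sqrt{\delta_{t_j}}}.
\end{equation}
Let $l_0$ be the first generation with $t_{l_0}\ge t_j-T/(10\Lambda)$. Then $j-l_0\ge cT/\Lambda^2$. Take $\Delta=\delta_{t_{l_0}}$, so that $\delta_{t_j}\le\Delta\le1.11\,\delta_{t_j}$. For $r<t_j$ we have $\Delta/s_r\le0.93$, and so $\chi_\Delta(s_r)\ge-C\Delta/s_r$. Each drift term between generations $l_0$ and $j$ is at least $c\sqrt\Delta$. Now \eqref{eq:window} gives
\[
C\Delta\sum_{r<t_j}\frac1{s_r}\ge cT\Lambda^{-2}\sqrt\Delta-4\Lambda^6,
\]
and the last term is negligible. This proves \eqref{eq:tau}.

\underline{Step 2. Bounding $L_t$.} Let $\Delta=\Delta_i>0$. We distinguish four cases.

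\emph{Case 1: $\Delta\le\delta_t$.} Every step contributes at most $-\Delta/(7s_r)$. If $t<T_1$, then $L_t(\Delta)\le-T_0\Delta/15$. If $t\ge T_1$, then $L_t(\Delta)\le-cT\Delta/(\Lambda^2\sqrt{\delta_t})$ by \eqref{eq:tau}. When $\Delta\ge\delta_t/\Lambda^2$, both bounds are at most $-c\Lambda^5$. When $t\ge N-C\Lambda$, we have $\delta_t\le2\dmin$, and \eqref{eq:final} follows.

\emph{Case 2: $\Delta>1/\Lambda$.} There are at most $T$ generations, so \eqref{eq:chi1} gives $L_t(\Delta)\le-T_0\Delta/15+2\Lambda T\le-T$.

In the remaining cases $\Delta\in\mathcal T$. Let $l_0\le l$ be the first generation with $\delta_{t_{l_0}}\le\Delta$. If $l_0\ge1$, then $\Delta<\delta_{t_{l_0-1}}\le1.1\,\delta_{t_{l_0}}$. So in any case each step before time $t_{l_0}$ contributes at most $-\Delta/(7s_r)$.

\emph{Case 3: $t_{l_0}\ge T_1$.} Then $l_0\ge1$ and $\Delta\le\dmax$. By \eqref{eq:tau}, $L_{t_{l_0}}(\Delta)\le-cT\Lambda^{-2}\sqrt\Delta$. By \eqref{eq:window}, the later steps add at most
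\[
4\Lambda^6+C_1T\bigl(\Lambda^{-3}\sqrt\Delta+\Lambda^2\Delta\bigr)=o\bigl(T\Lambda^{-2}\sqrt\Delta\bigr).
\]
Hence $L_t(\Delta)\le-cT\Lambda^{-2}\sqrt\Delta\le-c\Lambda^7$.

\emph{Case 4: $t_{l_0}<T_1$.} Then $\Delta\ge\dmax/e$, so $4\Lambda/\theta_\Delta\le C\Lambda^6\Delta/\dmax=C\Lambda^8T\Delta$. This term and $C_1\Lambda^2T\Delta$ are both $o(T_0\Delta)$. So \eqref{eq:window} gives
\[
L_t(\Delta)\le-\frac{T_0\Delta}{20}-\sum_{l_0\le j<l}\Bigl(c_1\sqrt{\delta_{t_j}}-C_1\Lambda^{-3}\sqrt{\dmax}\Bigr).
\]
Each term with $t_j\le T_0+2T/\Lambda$ is at least $c\sqrt{\dmax}$. If the sum has any later term, then it has at least $cT/\Lambda^2$ of these early ones, while the later terms total at least $-C_1T\Lambda^{-3}\sqrt{\dmax}$. So the sum is always nonnegative, which gives $L_t(\Delta)\le-c\Lambda^7$. When $t\ge N-C\Lambda$, the sum is at least $cT\Lambda^{-2}\sqrt{\dmax}$.

In every case we have obtained both quietness and \eqref{eq:final}. \qed

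\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\sigma_1=1$ be simple. Let the other values $\Delta_i$ form a grid in $[5\epsilon,1/2]$ of $O(\epsilon^{-2})$ points, containing both endpoints, with spacing at most $\epsilon^2/24$. Give each grid point multiplicity $\lceil C/\epsilon\rceil$. By a chi-square tail bound and a union bound, with probability at least $0.9$ the projection of $z$ on every eigenspace has norm at least $|u_1^\top z|$. We may assume $N\le1/\epsilon$, since otherwise both claims hold.

\underline{Step 1. Arbitrary step-sizes.} The vector $x_N$ is a polynomial in $M$ of degree at most $N$ applied to $z$. The hypothesis on $\rho(x_N)$ forces $u_1^\top x_N\ne0$. So $q_i(N)=P(\Delta_i)q_i(0)$ for a polynomial $P$ with $P(0)=1$ and $\deg P\le N$.

The same hypothesis reads $\sum_{i\ge2}(\Delta_i-\epsilon)q_i(N)^2\le\epsilon$, so $|P|\le1/2$ on the grid. Let $A$ be the maximum of $|P|$ on $[5\epsilon,1/2]$. By Markov's inequality for polynomials, $|P'|\le8N^2A$ there. Hence $A\le1/2+A/3$, that is, $A\le3/4$. Outside an interval, a polynomial grows no faster than the Chebyshev polynomial of that interval. Therefore
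\begin{equation}\label{eq:cheb}
|P(-a)|\le\tfrac34\exp\bigl(CN\sqrt{a+\epsilon}\bigr)\qquad\text{for }a\in[0,1].
\end{equation}
Taking $a=0$ gives $N\ge c/\sqrt\epsilon$. This also proves the second claim when $\delta<30\epsilon$.

\underline{Step 2. Step-sizes below the threshold.} Let $\delta\ge30\epsilon$. We claim that $\|x_t\|^2\le b_\star$ for all $t$. Assume this at time $t$. Then
\[
s_t\ge\frac1{h_t}-\frac1{\eta_\star}\ge\frac\delta3 .
\]
Since $h_t\Delta_i\le1$, each coordinate is multiplied by at most $\max\{1,h_ts_t\}$ in absolute value, where $h_ts_t=1+h_t(1-\|x_t\|^2)$. If $\|x_t\|\ge1$, the norm does not increase. Otherwise,
\[
\|x_{t+1}\|\le\|x_t\|\bigl(1+\eta_\star(1-\|x_t\|^2)\bigr)=\sqrt{b_\star}\,f\bigl(\|x_t\|/\sqrt{b_\star}\bigr)\le\sqrt{b_\star}.
\]
This proves the claim, so all slacks are at least $\delta/3$.

By \eqref{eq:direction}, we can take $P(\Delta)=\prod_{t<N}(1-\Delta/s_t)$. Let $\tau=\sum_{t<N}1/s_t$. On one hand, $1/2\ge P(5\epsilon)\ge e^{-10\epsilon\tau}$, so $\tau\ge c/\epsilon$. On the other hand, $P(-\delta/3)\ge e^{\delta\tau/6}$, so \eqref{eq:cheb} gives $\tau\le CN/\sqrt\delta$. Together these give $N\ge c\sqrt\delta/\epsilon$. \qed

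\section{Proof of Theorem~\ref{thm:ksvd}}\label{app:ksvd}

Let $\gamma=\epsilon\Delta\sigma_k/(10k)$. Let $M_j$ be the compression used at stage $j$, viewed as an operator on the orthogonal complement of $\hat u_1,\dots,\hat u_{j-1}$. We show by induction that
\begin{equation}\label{eq:weyl}
|\sigma_i(M_j)-\sigma_{i+j-1}|\le(j-1)\gamma\qquad\text{for all }i .
\end{equation}
Assume \eqref{eq:weyl} at stage $j\le k$. Then $M_j$ has relative gap at least $\Delta/2$, and $\sigma_1(M_j)\in[\sigma_k/2,\sigma_1]$. Apply Corollary~\ref{cor:lanczos}(ii) with accuracy $\gamma/\sigma_1$. With probability at least $1/2$, a run of $\tO(1/\sqrt\Delta)$ steps reaches a Rayleigh quotient of at least $\sigma_1(M_j)-\gamma^2/\sigma_1$. The best run does so with probability at least $1-1/(10k)$. In that case,
\[
\|M_j\hat u_j-\hat\sigma_j\hat u_j\|^2\le\|M_j\hat u_j-\sigma_1(M_j)\hat u_j\|^2\le\sigma_1\bigl(\sigma_1(M_j)-\hat\sigma_j\bigr)\le\gamma^2 .
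\]
So $M_j$ is within $\gamma$, in operator norm, of the block-diagonal operator $\hat\sigma_j\oplus M_{j+1}$. Since $\hat\sigma_j>\sigma_2(M_j)+\gamma$, Weyl's inequality shows that $\hat\sigma_j$ is the top eigenvalue of this operator, and then gives \eqref{eq:weyl} at stage $j+1$.

All $k$ stages succeed with probability at least $0.9$. Then $M$ is within $k\gamma$ of $\hat\sigma_1\oplus\dots\oplus\hat\sigma_k\oplus M_{k+1}$. Hence $\|M\hat u_j-\hat\sigma_j\hat u_j\|\le k\gamma$, and \eqref{eq:weyl} gives $|\hat\sigma_j-\sigma_j|\le k\gamma\le\epsilon\sigma_j$. Every eigenvalue of $M$ other than $\sigma_j$ is at distance at least $0.9\,\Delta\sigma_k$ from $\hat\sigma_j$. So the sine of the angle between $\hat u_j$ and $u_j$ is at most $\epsilon/9$, and $\min_\pm\|\hat u_j\pm u_j\|\le\epsilon$. \qed

\end{document}
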